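# The Min-up/Min-down Unit Commitment polytope is universal with two unit types

Claude

*Autonomous unpublished manuscript*

**Abstract** The *Min-up/min-down Unit Commitment Problem* (MUCP) asks for a cheapest way to cover a demand over $T$ periods with $n$ units subject to minimum up and down times. When all units are identical, its aggregated polytope is described by $O(T)$ inequalities. We show that one additional unit makes the polytope universal. Our instances have $n-1$ identical units with minimum up and down times $H$, and one unit with minimum up-time 2. All units have the same capacity and costs. Every nonempty 0/1 polytope whose vertices are recognized by a Boolean circuit of size $m$ is a coordinate projection of the optimal face of such an instance, with $n,H=O(m)$ and $T=O(m^2)$. Hence the MUCP is strongly NP-hard with two unit types. Its aggregated polytope can have extension complexity $2^{\Omega(n+H)}$, which matches dynamic programming up to the constant in the exponent. With a periodic demand, deciding whether overproduction can be avoided forever is PSPACE-complete. Finally, Branch & Cut can require $2^{n^{\Omega(1)}}$ nodes, even with aggregation, general disjunctions and complete descriptions of all subproblems on $H+1$ consecutive periods.

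**Keywords** Unit Commitment Problem (UCP) · Min-up/min-down · Polytope · Symmetry · Extended formulation · Branch & Cut

## 1 Introduction

A set $\mathcal N$ of $n$ production units has to cover a demand $D_t$ in each period $t$ of a horizon $\mathcal T=\{1,\dots,T\}$. Unit $i$ produces between $P^i_{min}$ and $P^i_{max}$ when it is up, and nothing when it is down. It stays up for at least $L^i$ periods after a start-up and down for at least $\ell^i$ periods after a shut-down, unless the horizon ends first. It costs $c^i_f$ per period spent up, $c^i_0$ per start-up and $c^i_p$ per unit of output. The Min-up/min-down Unit Commitment Problem (MUCP) asks for a cheapest plan obeying these rules. Two units have the same *type* if all these parameters agree.

Power systems often contain several units of one type. Bendotti et al (2018) observed that such copies slow down Branch & Cut considerably, and suggested symmetry breaking as a remedy. Symmetric solutions can be removed by orbital branching (Ostrowski et al (2015)), orbitopal fixing (Bendotti et al (2021)) or aggregation (Knueven et al (2018)). This leaves the question of how hard the remaining problem is. Bendotti et al (2019) prove that the MUCP is strongly NP-hard, remains NP-hard with equal capacities, and is polynomial for fixed $n$. Their hardness results put no bound on the number of types. To our knowledge, the complexity for a fixed number of types has been open.

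Let $x^i_t$ and $u^i_t$ indicate that unit $i$ is up, respectively starts up, in period $t$, and let $p^i_t$ be its output. As in the polyhedral study of Bendotti et al (2018), there are no initial conditions, and $u^i_t$ is defined only for $t\ge2$. The problem reads

$$\min\ \sum_{i\in\mathcal N}\Big(\sum_{t=1}^T (c^i_fx^i_t+c^i_pp^i_t)+\sum_{t=2}^T c^i_0u^i_t\Big)$$

subject to, for all $i$ and $t$,

$$\sum_{t'=\max(2,\,t-L^i+1)}^{t}u^i_{t'}\le x^i_t \tag{1}$$

$$\sum_{t'=t+1}^{\min(T,\,t+\ell^i)}u^i_{t'}\le 1-x^i_t \tag{2}$$

$$u^i_t\ge 0,\qquad u^i_t\ge x^i_t-x^i_{t-1}\qquad(t\ge2) \tag{3}$$

$$\sum_{j\in\mathcal N}p^j_t\ge D_t,\qquad P^i_{min}x^i_t\le p^i_t\le P^i_{max}x^i_t \tag{4}$$

$$x^i_t,\ u^i_t\in\{0,1\}. \tag{5}$$

A *plan* is the part $(x,u)$ of a feasible solution, and $P^n_{x,u}$ is the convex hull of the plans. Summing the variables over the units of each type maps $P^n_{x,u}$ onto the *aggregated polytope* $P_{X,U}$. For an interval $\mathcal I\subseteq\mathcal T$, we write $P^n_{x,u}(\mathcal I)$ for the polytope of the instance restricted to $\mathcal I$.

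The convex hull of the schedules of one unit was described by Lee et al (2004) in the $x$ variables. Rajan and Takriti (2005) showed that (1)–(3) describe it in the $(x,u)$ variables. Much work has since gone into richer single-unit models (see Elgersma et al (2026)). Bendotti et al (2018) began the study of $P^n_{x,u}$ for several units. Their up-set inequalities come from the knapsack structure of (4). Their interval up-set inequalities relate the minimum up-time of one distinguished unit to the total activity of a set of others.

We show that the interaction between one distinguished unit and a set of identical units can already express any computation, without any knapsack structure.

**Definition.** A *fleet-plus-one instance* has $n=N+1$ units. Units $1,\dots,N$, the *fleet*, have $L^i=\ell^i=H$. Unit $0$ has $L^0=2$ and $\ell^0=1$. All units have $P_{max}=1$, $c_f=1$, $c_0=c_p=0$ and a common, arbitrary $P_{min}\in[0,1]$. The demands are integers between $0$ and $N+1$.

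We write $y_t=x^0_t$. A plan is *exact* if $\sum_i x^i_t=D_t$ for all $t$. The exact plans are the vertices of a face $F$ of $P^n_{x,u}$. Every plan costs at least $\sum_tD_t$, with equality precisely for exact plans. So $F$ is the optimal face whenever it is nonempty. We prove the following for fleet-plus-one instances.

- Every 0/1 polytope given by a Boolean circuit of size $m$ is a coordinate projection of such a face $F$, with $n,H=O(m)$ and $T=O(m^2)$. In particular the MUCP is strongly NP-hard with two types (Theorem 4).
- There are instances, with $T=O(n^2)$, for which every linear extended formulation of $P^n_{x,u}$ or $P_{X,U}$ has size $2^{\Omega(n+H)}$ (Theorem 5). For $P_{X,U}$ the exponent is optimal up to a constant factor.
- With a periodic demand and an infinite horizon, the existence of an exact plan is PSPACE-complete (Theorem 6).
- Branch & Cut with general disjunctions can require $2^{n^{\Omega(1)}}$ nodes, even if it is given $P^n_{x,u}(\mathcal I)$ for all $|\mathcal I|\le H+1$ (Theorem 7).

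If unit $0$ is removed, or if its minimum up-time is lowered to 1, the problem becomes a linear program with $O(T)$ constraints. In all our lower bounds $H$ grows with $n$. It cannot stay bounded, since the problem is then polynomial in $n$ and $T$.

Universality theorems are known for other families of polytopes (Billera and Sarangarajan (1996); De Loera and Onn (2006)). Storing a bit together with its complement, and crossing wires with exclusive-or gates, are classical ideas (Goldschlager (1977); McColl (1981)). The new ingredient is the use of a fleet as a rewritable memory that is programmed by the demand alone.

Section 2 gives the upper bounds. In Section 3, exact plans are identified with arrays on a grid, and in Section 4 logical operations are built on this grid. Section 5 contains the universality theorem and its consequences. Section 6 deals with Branch & Cut.

## 2 Identical units and upper bounds

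The arguments in this section are standard. They provide the benchmarks for our lower bounds.

Consider $N$ units of one type, and let $X_t$ and $U_t$ be the sums of their variables. Put $A_t=X_1+\sum_{t'=2}^tU_{t'}$ and $B_t=A_t-X_t$. This change of variables preserves integrality in both directions. It turns the sums of inequalities (1)–(3) over the $N$ units into

$$B_1=0,\quad A_{t-1}\le A_t,\quad B_{t-1}\le B_t,\quad B_t\le A_{\max(1,t-L)},\quad A_{\min(T,t+\ell)}\le B_t+N. \tag{6}$$

For $N=1$ this is (1)–(3) itself. The next lemma is the exactness of aggregation (see Knueven et al (2018)).

**Lemma 1.** *Every integer solution of (6) is a sum of $N$ integer solutions of (6) for one unit.*

*Proof* For $i=1,\dots,N$, take $A^i_t=\lfloor (A_t+i-1)/N\rfloor$ and $B^i_t=\lfloor (B_t+i-1)/N\rfloor$. These satisfy (6) with $1$ in place of $N$, and they sum to $A_t$ and $B_t$. □

**Theorem 1.** *(i) If there is one type, then $P_{X,U}$ is described by (6) and $X_t\ge\lceil D_t/P_{max}\rceil$, $t\in\mathcal T$.*

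*(ii) If $L^0$ is lowered to $1$ in a fleet-plus-one instance, the MUCP is solved by a linear program with $O(T)$ variables and constraints.*

*Proof* In the variables $(A,B)$, each constraint in (i) has at most one coefficient $+1$ and one coefficient $-1$, so the matrix is totally unimodular. In (ii), every 0/1 vector $y$ is a schedule of unit $0$. The constraints are (6), $A_t-B_t+y_t\ge D_t$ and $0\le y_t\le1$. Adding unit columns and bounds preserves total unimodularity. Lemma 1 concludes both cases. □

The *extension complexity* $\mathrm{xc}(P)$ is the least number of facets of a polytope that has $P$ as an affine image. It does not increase when one takes a face or an affine image.

**Theorem 2.** *Suppose that there are two types and that all minimum up and down times are at most $H$.*

*(i) The MUCP is solvable in $2^{O(n+H)}T$ operations, and also in $(n+1)^{O(H)}T$ operations. Both bounds hold for $\mathrm{xc}(P_{X,U})$. Moreover $\mathrm{xc}(P^n_{x,u})=O((4H)^nT)$.*

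*(ii) Fleet-plus-one instances are solvable in time $(nT)^{O(\sqrt T)}$.*

*Proof* (i) The state of a unit is its status together with the number of further periods for which it must keep it. There are at most $2H$ states. Record, for each type, how many units are in each state. This gives at most $\min(2^{n+4H},(n+1)^{4H})$ configurations per period, and we discard those that cannot cover the demand.

A transition specifies the number of start-ups and shut-downs of each type, so at most $(n+1)^4$ transitions leave a configuration. The cheapest output levels for a configuration are found greedily. The MUCP is thus a shortest path problem in an acyclic network, and the unit flow polytope of this network maps linearly onto $P_{X,U}$. Recording the state of each unit separately gives the bound for $P^n_{x,u}$.

(ii) If $H\le\sqrt T$, use (i). Otherwise, group the periods by their residue modulo $H$, and use the integer variables $A_t,B_t,y_t,u^0_t$, which lie in $[0,nT]$. Apart from periods $1$ and $T$, each constraint involves one class or two cyclically consecutive classes. Enumerate the values for periods $1$ and $T$ and for class $0$. Then run a dynamic program through the other classes, each of which has $O(\sqrt T)$ periods. □

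## 3 Exact plans on a grid

In this section we consider demands that swing between $N+1$ and $0$ in $H$ periods. The fleet then has to switch almost as often as it can, so a delay in one swing is passed on to the next.

A *grid* has an even number $R$ of rows, with offsets $o_1=0$ and $o_{r+1}\in\{o_r,o_r+1\}$. The *cells* of row $r$ are the pairs $(r,c)$ with $o_r<c<o_r+H$. For every integer $c$, put
$$t(r,c)=1+(r-1)H+c,$$
and let $T=t(R,o_R+H)$. We identify the cell $(r,c)$ with the period $t(r,c)$. Vertically adjacent cells are thus exactly $H$ periods apart.

Odd rows are *falling* and even rows are *rising*. The periods that are not cells are period $1$ and one or two periods after each row. Those following a falling row are *valleys*, and the others are *peaks*.

Each cell has an integer *height* $h(r,c)\in[1,N]$, strictly increasing along each row. The heights define a demand $D$, and an array $s$ of numbers in $[0,1]$, indexed by the cells, defines a vector $y(s)$:

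| period $t$ | peak | falling cell | valley | rising cell |
|---|---|---|---|---|
| $D_t$ | $N+1$ | $N+1-h(r,c)$ | $0$ | $h(r,c)$ |
| $y_t(s)$ | $1$ | $1-s(r,c)$ | $0$ | $s(r,c)$ |

We consider two families of constraints on $s$:

$$s(r,c)\le s(r+1,c)+h(r,c)-h(r+1,c)\qquad\text{whenever both are cells,} \tag{7}$$

$$y_t(s)\le y_{t-1}(s)+y_{t+1}(s)\qquad\text{for }1<t<T. \tag{8}$$

A 0/1 array satisfying (7) and (8) is a *solution* of the grid.

**Lemma 2.** *(i) There is an affine map with integer coefficients, from arrays $s$ to the variables $(x^i,u^i)_{1\le i\le N}$, with the following properties. If $s$ has entries in $[0,1]$ and satisfies (7), its image satisfies (1)–(3) and $y_t(s)+\sum_{i=1}^Nx^i_t=D_t$ for all $t$. Moreover, $x^i_t$ depends only on the entry of $s$ at period $t$, and $u^i_t$ only on those at periods $t-1$ and $t$.*

*(ii) The schedules of unit $0$ in exact plans are precisely the vectors $y(s)$, where $s$ is a solution of the grid.*

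*Proof* (i) Put $f_r(c)=h(r,c)-s(r,c)$ on cells, $f_r(c)=0$ for $c\le o_r$, and $f_r(c)=N$ for $c\ge o_r+H$. Each $f_r$ is nondecreasing, since the heights are strictly increasing integers in $[1,N]$. We also have $f_{r+1}(c)\le f_r(c)$ for all $c$. This is (7) when both pairs are cells, and otherwise $f_{r+1}(c)=0$ or $f_r(c)=N$.

For a fleet unit $i$ and any integer $t=t(r,c)$, define
$$g^i_r(t)=\min\big(1,\max(0,f_r(c)-i+1)\big).$$
On a cell of row $r$, this equals $1$, $1-s(r,c)$ or $0$ according as $i$ is less than, equal to or greater than $h(r,c)$. It equals $0$ before the row and $1$ after it. So it is affine in $s$, with integer coefficients. It is nondecreasing in $t$, vanishes for $t\le1$, and satisfies $g^i_{r+1}(t+H)\le g^i_r(t)$. Put
$$A^i_t=1+\sum_{r\text{ even}}g^i_r(t),\qquad B^i_t=\sum_{r\text{ odd}}g^i_r(t).$$
Comparing each term with that of the preceding row gives $B^i_t\le A^i_{t-H}$ and $A^i_{t+H}\le B^i_t+1$. Hence (6) holds for one unit, which means that $x^i_t=A^i_t-B^i_t$ and $u^i_t=A^i_t-A^i_{t-1}$ satisfy (1)–(3).

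The value $x^i_t$ is $g^i_r(t)$ in a rising row $r$, $1-g^i_r(t)$ in a falling row $r$, $1$ at a peak and $0$ at a valley. Since $\sum_ig^i_r(t(r,c))=f_r(c)$, the demand is met with equality.

(ii) For a 0/1 vector $y$, condition (8) is the minimum up-time constraint of unit $0$. By (i), every solution therefore gives an exact plan.

Conversely, take an exact plan. All units are up at peaks and down at valleys, so $y=y(s)$ for a 0/1 array $s$ satisfying (8). One of the periods $t(r,o_r)$ and $t(r,o_r+H)$ is a peak and the other is a valley. So each fleet unit $i$ changes status at some period $t(r,c^i_r)$ with $o_r<c^i_r\le o_r+H$.

Two changes of status of a fleet unit are at least $H$ periods apart. Hence $c^i_r$ is unique and $c^i_{r+1}\ge c^i_r$. The numbers $f_r(c)=|\{i:c^i_r\le c\}|$ thus satisfy $f_{r+1}(c)\le f_r(c)$. Exactness gives $f_r(c)=h(r,c)-s(r,c)$ on the cells of both kinds of rows, and (7) follows. □

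For example, let $N=3$, $H=4$, and take two rows with offset $0$ and heights $(1,2,3)$. Then $D=[4,3,2,1,0,1,2,3,4]$. If $y_3=0$ in an exact plan, two fleet units are up in period 3. They must stop by period 5 and cannot be up again in period 7, so $y_7=1$. This is inequality (7) for $c=2$.

## 4 Computing on the grid

We now choose the heights so that (7) transports bits downwards and (8) combines neighbouring bits.

### 4.1 Diagrams

Fix an integer $\sigma\ge3$. A *diagram* is a sequence of *lines* $q=1,2,\dots$, where line $q$ has a position in each column $c$ with
$$\lfloor (q-1)/\sigma\rfloor<c<\lfloor (q-1)/\sigma\rfloor+H.$$
Each position is a *filler* $\bullet$, a *gap* $\circ$, or part of a *wire*. A wire consists of at most $\sigma-2$ positions in one column on consecutive lines. A wire may be declared *grounded*, in which case the position below its end must be a filler, called its *ground*. The first two and last two positions of each line are fillers.

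The *date* $\omega(q,c)$ of a position in a wire, or of the ground of a wire, is the index of the first line of that wire. Every other position on line $q$ has date $q$. Thus $q-\sigma+2\le\omega(q,c)\le q$. Each position also has a pattern $\varepsilon=(\varepsilon_1,\dots,\varepsilon_4)$:
$$\text{filler: }(0,1,0,1),\qquad\text{gap: }(0,0,1,1),\qquad\text{wire: }(0,0,0,0).$$

Line $q$ is realized by four rows with offset $\lfloor(q-1)/\sigma\rfloor$. They are falling, rising, falling and rising, in this order. We set $N=\sigma H$ and

$$h(4(q-1)+j,\ c)=\sigma c+1-\omega(q,c)+\varepsilon_j,\qquad j=1,\dots,4. \tag{9}$$

These heights are admissible. Indeed, $q\le\sigma c\le q-1+\sigma(H-1)$ on line $q$, which gives $1\le h\le N$. From one column to the next, $h$ increases by at least $\sigma-(\sigma-2)-1=1$.

For a wire position $w$, let $w'$ and $w''$ denote the entries of $s$ in the second and third of its four rows.

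**Lemma 3.** *(i) An array $s$ with entries in $[0,1]$ satisfies (7) if and only if it equals $\varepsilon$ on fillers and gaps, is nondecreasing down each wire, and vanishes on grounded wires.*

*(ii) In a solution, consecutive positions of a line obey the following rules, where $v,w,z$ are wire positions.*

- *(R1) The pattern $w\bullet z$ forces $w'=w''=1-z'=1-z''$.*
- *(R2) Each of the patterns $\circ\,w\,z$ and $z\,w\,\circ$ forces $w'\le z'$ and $z''\le w''$.*
- *(R3) The pattern $v\,z\,w$ forces $z''\ge v''+w''-1$.*

*(iii) Label each wire with a bit, equal to $0$ if the wire is grounded. Suppose that, on its line, every position is adjacent to a filler, or is a filler between two wires with opposite labels, or is a wire position adjacent to a wire with the same label. Then the array equal to the labels on wires and to $\varepsilon$ elsewhere is a solution.*

*Proof* (i) Within the four rows of a position, (7) says that $s_j-\varepsilon_j$ is nondecreasing in $j$. For fillers and gaps this is equivalent to $s=\varepsilon$. For wires it says that $s$ is nondecreasing.

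Between lines $q$ and $q+1$, the height difference in (7) is $\omega(q+1,c)-\omega(q,c)+\varepsilon_4$, where $\varepsilon$ is the pattern of the upper position. It is $0$ if the lower position continues or grounds a wire. As the first entry of a ground is $0$, the wire then vanishes. In every other case $\omega(q+1,c)=q+1$. The difference is then at least $1$, and (7) holds trivially.

(ii) By (i), a filler has $y=1$ in all four rows, and a gap has $y=0$ in the second and third. A wire position $w$ has $y=w'$ in the second row and $y=1-w''$ in the third.

Applying (8) at the filler of $w\bullet z$ gives $w'+z'\ge1$ and $w''+z''\le1$. Together with $w'\le w''$ and $z'\le z''$, this gives (R1). Rule (R2) is (8) at $w$ in the second and third rows. Rule (R3) is (8) at $z$ in the third row.

(iii) Condition (7) holds by (i). In each of the three listed cases, a cell with $y=1$ has a neighbour with $y=1$. Each peak is adjacent to a filler. Hence (8) holds. □

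### 4.2 Registers and instructions

A *register* is a pattern $w\bullet z$, and its *value* in a solution is $w'$. If the same two wires form a register on two consecutive lines, the value is the same on both. Indeed, both wires are nondecreasing, and their sum is $1$ on each line by (R1).

A *rest line* contains only fillers and registers, with at least five fillers between two registers. An *instruction* leads from one rest line to another. The instructions are shown in Figure 1, where letters are labels and $\bar a=1-a$. Letters in the same column on consecutive lines belong to the same wire. Each pattern is flanked by at least two columns of fillers on both sides, and registers that are not involved continue straight down.

$$
\text{NEW: }\ \begin{matrix}\bullet&\bullet&\bullet\\ a&\bullet&\bar a\end{matrix}
\qquad\qquad
\text{DROP: }\ \begin{matrix}a&\bullet&\bar a\\ \bullet&\bullet&\bullet\end{matrix}
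$$

$$
\text{NOT: }\ \begin{matrix}a&\bullet&\bar a&\bullet&\bullet\\ a&\bullet&\bar a&\bullet&a\\ \bullet&\bullet&\bar a&\bullet&a\end{matrix}
\qquad\qquad
\text{MOVE: }\ \begin{matrix}\bullet&a&\bullet&\bar a&\bullet&\bullet\\ \circ&a&a&\bar a&\bar a&\circ\\ \bullet&\bullet&a&\bullet&\bar a&\bullet\end{matrix}
$$

$$
\text{COPY: }\ \begin{array}{ccccccccccc}
a&\bullet&\bar a&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet&\bullet\\
a&\bullet&\bar a&\bullet&a&\bullet&\bar a&\bullet&a&\bullet&\bar a\\
a&\bullet&\bar a&\bullet&\bullet&\bullet&\bullet&\bullet&a&\bullet&\bar a\end{array}
$$

$$
\text{GATE: }\ \begin{array}{ccccccccccc}
a&\bullet&\bar a&\bullet&\bullet&\bullet&\bullet&\bullet&b&\bullet&\bar b\\
a&\bullet&\bar a&\bullet&a&z&\bar b&\bullet&b&\bullet&\bar b\\
\bullet&\bullet&\bullet&\bullet&\bullet&z&\bullet&\bar z&\bullet&\bullet&\bullet\end{array}
$$

**Fig. 1** The instructions. In GATE the label is $z=\min(a,\bar b)$. A MOVE to the left uses the three lines of MOVE in reverse order. TEST is a DROP whose left wire is grounded, with label $a=0$.

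**Lemma 4.** *The labellings in Figure 1 satisfy the conditions of Lemma 3(iii). Conversely, in every solution:*

- *MOVE preserves the value of a register, NOT complements it, and COPY duplicates it;*
- *TEST forces the value $0$;*
- *GATE replaces two registers with values $a,b$ by one whose value is at least $a-b$.*

*Proof* The first claim is read from the figure. For GATE, note that $z$ equals $a$ or $\bar b$.

For NOT and COPY, the old register persists on the middle line. There (R1) determines all the other wires, and the new registers persist on the last line. The claim for TEST follows from Lemma 3(i).

For MOVE, call $w_2,\dots,w_5$ the wire positions of the middle line. Rule (R2) gives
$$w_2'\le w_3',\qquad w_4''\le w_5'',\qquad w_3''\le w_2'',\qquad w_5'\le w_4'.$$
Let $a$ be the old value. Use the first two inequalities for a move to the right, and the last two for a move to the left. Since wires are nondecreasing, on the last line the new left wire is at least $a$ and the new right wire is at least $1-a$. Their sum is $1$ by (R1), so the new value is $a$.

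For GATE, (R1) shows that the two neighbours of the central wire on the middle line have values $a$ and $1-b$. By (R3), the central wire is at least $a-b$ in the third row of that line, and hence on the last line. □

Consider a sequence of instructions that starts and ends with $p$ registers. It *implements* a relation $\mathcal R\subseteq\{0,1\}^p\times\{0,1\}^p$ if two conditions hold. In every solution, the pair of initial and final values lies in $\mathcal R$. Every pair in $\mathcal R$ arises from a labelling as in Figure 1.

**Lemma 5.** *Every relation $\mathcal R\subseteq\{0,1\}^p\times\{0,1\}^p$ is implemented by a finite sequence of instructions.*

*Proof* With MOVE we can create space or bring registers to the distance required by GATE. So only the order of the registers matters. We build four operations on adjacent registers $(a,b)$.

*Requiring $a\le b$.* Copy both registers to obtain $(a,a,b,b)$. Apply GATE to the middle two and TEST to the result. This forces $a-b\le0$. If $a\le b$, the label $\min(a,\bar b)$ is $0$, as TEST requires. Complementing both registers before and after this operation requires $a\ge b$ instead.

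*Inserting $a\wedge b$ between $a$ and $b$.* Form $(a,a,\bar b,b)$ and apply GATE to the middle two. This gives $(a,z,b)$ with $z\ge a+b-1$. Then require $a\ge z$ and $z\le b$. This forces $z=a\wedge b$, which is also the label of $z$. With NOT, we can likewise insert $\mathrm{NAND}(a,b)$.

*Inserting $a\oplus b$.* Insert $d=\mathrm{NAND}(a,b)$, then $e=\mathrm{NAND}(a,d)$ and $e^*=\mathrm{NAND}(d,b)$, to obtain $(a,e,d,e^*,b)$. Drop $d$, insert $\mathrm{NAND}(e,e^*)=a\oplus b$, and drop $e$ and $e^*$.

*Exchanging $a$ and $b$.* Three insertions of an exclusive or give $(a,\,b,\,a\oplus b,\,a,\,b)$. Drop the first, third and fifth registers.

Copying, exchanging, dropping and NAND suffice to evaluate any Boolean function while keeping its arguments. To implement $\mathcal R$, create $p$ registers with NEW. Evaluate the function of the old and new values that vanishes exactly on $\mathcal R$, apply TEST to it, and drop the old registers. □

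## 5 Universality of the polytope

### 5.1 Simulation of programs

A *program* of width $k$ and depth $S\ge1$ is a sequence of $S$ layers. A *layer* partitions $\{1,\dots,k\}$ into blocks of at most three consecutive indices, and gives a relation $\mathcal R_J\subseteq\{0,1\}^J\times\{0,1\}^J$ for each block $J$. A *run* is a sequence $b^0,\dots,b^S\in\{0,1\}^k$ such that $(b^{p-1}_J,b^p_J)\in\mathcal R_J$ for every block $J$ of every layer $p$.

**Theorem 3.** *Given a program of width $k$ and depth $S$, one can construct in polynomial time a fleet-plus-one instance with $n,H=\Theta(k)$ and $T=O(kS)$, together with periods $\tau(p,j)$ for $0\le p\le S$ and $1\le j\le k$, such that the arrays*
$$\big(y_{\tau(p,j)}\big)_{p,j}$$
*given by the exact plans are precisely the runs of the program.*

*Proof* There are finitely many relations on at most three bits. Fix an implementation of each, and a constant $\beta$ such that every one of them, as well as a MOVE of a central register, fits in $\beta$ columns with its flanking fillers.

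Put $H=\beta k+6$. Give the $k$ bits consecutive *slots* of $\beta$ columns, starting at column 3. Between layers, each bit is held by a register in the middle of its slot.

To execute a block, move its registers into its first slot, apply the implementation of its relation, and move the results back. All blocks of a layer are executed in parallel, and those that finish early wait. The layer ends with a simultaneous MOVE of all registers, and the slots move with them. The directions of these final moves repeat the pattern right, left, right.

By adding waiting lines, we may assume that every layer occupies the same constant number $\kappa\ge5$ of lines. Its first line is a rest line, and its last line is the middle line of the final MOVE. One more rest line follows the last layer. Put $\sigma=3\kappa$.

We check that this is a diagram. The final MOVE of a layer ends every wire that started on an earlier line. So a wire has at most $\kappa+1\le\sigma-2$ positions. Every three layers, both the slots and the offset of the lines advance by one column. Relative to that offset, the slots are always displaced by $0$ or $1$. Hence every line begins and ends with two fillers.

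The resulting instance has $N=\sigma H=\Theta(k)$ and $T\le1+4(\kappa S+1)(H+1)$. Let $\tau(p,j)$ be the cell in the second row of line $p\kappa+1$ and in the column of the left wire of register $j$. This row is rising, so $y_{\tau(p,j)}$ is the value of that register.

By Lemma 2, an exact plan gives a solution of the grid, and by Lemmas 4 and 5 its register values form a run. Conversely, a run gives a labelling by Lemma 5, hence a solution by Lemmas 4 and 3(iii), hence an exact plan by Lemma 2. □

Note that the number of units does not depend on the depth. Overwriting a column lowers its height in (9), and the slow shift of the offsets makes up for this loss.

### 5.2 Faces and complexity

The size of a Boolean circuit is its number of inputs and gates, each gate having at most two arguments.

**Theorem 4.** *Let $Z$ be the set of 0/1 vectors accepted by a Boolean circuit of size $m$. One can construct in polynomial time a fleet-plus-one instance, with $n,H=O(m)$ and $T=O(m^2)$, such that $\mathrm{conv}(Z)$ is the projection of the face $F$ on some of the variables $y_t$.*

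*Consequently, the MUCP is strongly NP-hard on fleet-plus-one instances. Under the Exponential Time Hypothesis, it cannot be solved on these instances in time $2^{o(n+H)}T^{O(1)}$, nor in time $2^{o(\sqrt T)}n^{O(1)}$.*

*Proof* Introduce a variable for each gate. This gives a formula with $O(m)$ clauses of three literals whose satisfying assignments project onto $Z$. By adding trivial clauses, we may assume that every variable occurs.

Use one bit for each occurrence of a variable, initially ordered by variable. Two layers check that neighbouring occurrences of the same variable are equal. The odd–even transposition network (see Knuth (1998)) then orders the bits by clause, using $O(m)$ layers of adjacent exchanges. A last layer checks all clauses. This program has width and depth $O(m)$, and Theorem 3 gives the first claim.

The optimal cost is $\sum_tD_t$ if and only if $Z\ne\emptyset$, and all numbers in the instance are $O(m^2)$. This proves strong NP-hardness. Either of the stated running times would decide 3-SAT with $m$ clauses in time $2^{o(m)}$. By the sparsification lemma of Impagliazzo et al (2001), this contradicts the hypothesis. □

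Under this hypothesis, the first running time in Theorem 2(i) is therefore optimal up to a constant factor in the exponent. That of Theorem 2(ii) is optimal up to a logarithmic factor in the exponent.

### 5.3 Extended formulations

The next bound needs no complexity assumption. Let
$$\mathrm{COR}(m)=\mathrm{conv}\{(b_ib_j)_{i\le j}:b\in\{0,1\}^m\}.$$
Fiorini et al (2015) proved that its extension complexity is exponential, and Kaibel and Weltge (2015) proved that $\mathrm{xc}(\mathrm{COR}(m))\ge1.5^m$.

**Theorem 5.** *For every $m\ge2$ there is a fleet-plus-one instance, with $n,H=\Theta(m)$ and $T=O(m^2)$, for which each of the following polytopes has extension complexity at least $1.5^m$:*

*(i) the polytope $P^n_{x,u}$;*

*(ii) the aggregated polytope $P_{X,U}$;*

*(iii) the convex hull of any set of plans that meets every orbit under the permutations of the fleet.*

*Proof* Take a program of width $2m-1$ and depth $m$. It holds data bits $b_1,\dots,b_m$ in the odd positions and auxiliary bits between them. For each $j\equiv p\pmod 2$ with $1\le j<m$, layer $p$ exchanges the data bits currently in places $j$ and $j+1$, and writes their product in the bit between them. All other bits are kept.

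These are the exchanges made by the odd–even transposition network when it reverses a list. So every pair of data bits is exchanged once. The initial data are arbitrary, and every $b_i$ and every product $b_ib_j$ occurs at a fixed coordinate of the run. By Theorem 3, $F$ projects onto $\mathrm{COR}(m)$ through variables $y_t$.

Aggregating or permuting the fleet changes neither $y$ nor exactness. Hence the face defined by equality in all demand constraints has the same projection on $y$ in the three cases. □

By Theorem 2, the bound $2^{\Omega(n+H)}$ for $P_{X,U}$ is optimal up to the constant in the exponent. The same projection transfers the superpolynomial lower bound of Lee et al (2015) on semidefinite formulations of $\mathrm{COR}(m)$.

Bendotti et al (2018) assume that any $n-1$ units can cover the demand. Theorem 5 remains true under this assumption: lowering the peak demands to $N$ gives polytopes that have the ones above as faces.

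### 5.4 Periodic demands

Periodic versions of NP-complete problems are often PSPACE-complete (Orlin (1981)). This holds here because the fleet in Theorem 3 does not grow with the depth.

**Theorem 6.** *Given $N$ and $H$ in unary, and one period of a periodic demand, it is PSPACE-complete to decide whether the fleet-plus-one instance on the horizon $\{1,2,\dots\}$ has an exact plan.*

*Proof* Exact plans correspond to infinite paths in a finite graph whose nodes are the configurations of Theorem 2, paired with the time modulo the period. Such a path exists if and only if a cycle is reachable from an initial node. This can be decided in nondeterministic polynomial space, hence in PSPACE.

For hardness, take a deterministic polynomial-space machine that always halts, and an input. Encode its configurations with $m$ bits, and let halting configurations be their own successors. Add a counter modulo $2^m$, and consider the following step.

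- If the counter is not zero, replace the configuration by its successor.
- If the counter is zero, require the configuration to be accepting, and replace it by the initial one.
- In both cases, increment the counter.

Between two visits of the counter to zero, the machine makes $2^m-1$ moves from its initial configuration. So the step can be repeated forever from some starting point if and only if the machine accepts. One step is realized by a program of polynomial width and polynomial depth $S$, and we may take $S$ divisible by 3.

The construction of Theorem 3 and its proof apply unchanged to the infinite repetition of this program. Give the wires of the first line the date $0$, as if they came from a preceding MOVE; Lemma 3 is unaffected. The translation $(q,c)\mapsto(q+\kappa S,\ c+S/3)$ then preserves the patterns and adds $\kappa S=\sigma S/3$ to all dates. It therefore preserves the heights (9). The demand is thus periodic, with period $4\kappa SH+S/3$. □

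## 6 Branch-&-Cut lower bound

In this section we bound the size of Branch & Cut trees, again without complexity assumptions.

The *window relaxation* of a fleet-plus-one instance consists of (1)–(3) and all inequalities valid for $P^n_{x,u}(\mathcal I)$, for all intervals with $|\mathcal I|\le H+1$. It includes the demand constraints, as well as the static up-set and interval up-set inequalities separated by Bendotti et al (2018).

A *certificate* is a branching tree on this relaxation. Each inner node branches on a disjunction $\pi^\top(x,u)\le\pi_0$ or $\pi^\top(x,u)\ge\pi_0+1$, with arbitrary integer $\pi$ and $\pi_0$. The linear program at each leaf must have no point of cost at most $\sum_tD_t$. When there is no exact plan, a tree that proves optimality is a certificate.

A Chvátal–Gomory cut is a branching with one empty side. A disjunction on aggregated variables is a disjunction on $(x,u)$. Both are therefore covered by this model.

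We use two published results. Consider a linear system without integer solutions, in $v$ binary variables $(\xi,\eta,z)$. Suppose it has two parts. One involves only $(\xi,z)$ and the other only $(\eta,z)$. When written as $\le$ inequalities, the first has nonpositive and the second nonnegative coefficients on $z$. Gläser and Pfetsch (2024, Theorem 4) turn any branching tree with $\Lambda$ leaves that refutes the system into a monotone real circuit of size
$$50(v+1)^2\Lambda^2\big[(v+2)^2\log(10v^3+3)\big]^{\log((4v+5)\Lambda)}=2^{O(\log v\,\log(v\Lambda))}.$$
This circuit separates the vectors $z$ for which the first part has a 0/1 solution from those for which the second part has one.

Next, let $\nu=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. Pudlák (1997) shows that a monotone real circuit separating the $m$-vertex graphs with a $\nu$-clique from the $(\nu-1)$-colourable ones has size $2^{\Omega((m/\log m)^{1/3})}$.

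**Theorem 7.** *There are $\delta>0$ and an infinite family of fleet-plus-one instances without exact plans, with $T$ polynomial in $n$, for which every certificate has $2^{\Omega(n^\delta)}$ leaves.*

*Proof* Take two programs of the same width and of size polynomial in $m$, whose first $\binom m2$ bits encode a graph. The possible final graphs of the first program are exactly those with a $\nu$-clique. The possible initial graphs of the second are exactly the $(\nu-1)$-colourable ones. In each program, the other bits hold a witness and are used to check it.

Join the programs by a layer that keeps all bits, and build the diagram of Theorem 3. Choose two consecutive lines $q,q+1$ between two rest lines of the joining layer. On these two lines, replace all wire positions by fillers, except those of the left wires of the graph registers. Each interrupted wire becomes two wires, and dates are assigned afterwards.

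Wires are nondecreasing. So in any solution, the graph after these lines contains the graph before them. Hence there is no exact plan.

Let $t^*$ be the peak between lines $q$ and $q+1$. It is a single period, because offsets do not change within a layer. Fix $s=\varepsilon$ on fillers and gaps, and fix $u^0_{t^*}=0$. By Lemma 2(i), $(x,u)$ is then an affine function, with integer coefficients, of the remaining entries of $s$ and $u^0$.

Introduce a variable $z_e$ for each possible edge $e$. Let $s_e^-$ and $s_e^+$ be the entries of its wire in the rows just before and just after $t^*$. We define a system in two parts, with all variables between $0$ and $1$. The first part consists of:

- the conditions of Lemma 3(i) on lines up to $q$;
- constraints (1)–(3) for unit $0$, and the window inequalities, within $[1,t^*]$;
- the inequalities $s_e^-\le z_e$.

The second part consists of the corresponding constraints on lines from $q+1$ on and within $[t^*,T]$, together with $z_e\le s_e^+$. Since $y_{t^*}$ and $u^0_{t^*}$ are constants, the parts share only $z$, and the signs are as required.

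If $z$ has a $\nu$-clique, a run of the first program labels the lines up to $q$. This gives an exact plan on $[1,t^*]$, and hence a 0/1 solution of the first part. In the same way, a $(\nu-1)$-colourable $z$ gives a 0/1 solution of the second part.

We claim that every real solution of the system is mapped to a point of the window relaxation with cost $\sum_tD_t$. Since $s_e^-\le s_e^+$, all of (7) holds. By Lemma 2(i), it only remains to check the windows $\mathcal I$ containing both $t^*-1$ and $t^*+1$. Such a window lies within the periods spanned by the eight rows of lines $q$ and $q+1$.

On these two lines, each wire has at least two fillers on both sides. For $\theta\in(0,1]$, round the entries of $s$ in these rows to $1$ if they are at least $\theta$, and to $0$ otherwise. The result $s^\theta$ satisfies (7) and (8) on the eight rows, so Lemma 2 gives an exact plan on them. Moreover, $s$ is the average of the arrays $s^\theta$.

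Of any two consecutive periods in this range, one has $y=1$ regardless of $s$. If $y_{t-1}=1$, then (2) and (3) force $u^0_t=0$. If $y_t=1$, they force $u^0_t=1-y_{t-1}$. Thus $u^0$ is also affine in $s$ on this range. The restriction of $(x,u)$ to $\mathcal I$ is therefore a convex combination of plans, which proves the claim.

Substituting the affine map into the disjunctions of a certificate with $\Lambda$ leaves now gives a refutation of the system with $\Lambda$ leaves. The number $v$ of variables is polynomial in $m$. The two cited results yield
$$\log m\cdot\log(m\Lambda)=\Omega\big((m/\log m)^{1/3}\big).$$
Since $n\ge m$ and both $n$ and $T$ are polynomial in $m$, the theorem follows. □

## 7 Conclusion

With one unit type, the aggregated MUCP polytope has a description of linear size. With two types it is universal, even when the second type is a single unit with minimum up-time 2 and all capacities and costs are equal. In the worst case, and up to the constant in the exponent, dynamic programming then gives the smallest linear description of the aggregated polytope. The difficulty of instances with many identical units is therefore not due only to symmetry or to knapsack constraints. The interaction of minimum up and down times is enough to cause it.

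These results concern exact optimization and exact descriptions, and they do not limit the quality of approximate solutions. Our instances also have $H$ proportional to $n$. We do not know whether the MUCP with two types can be solved in time $f(n)\,T^{O(1)}$ for some function $f$, when $H$ is allowed to be much larger than $n$. Finally, the construction uses both the minimum up-time and the minimum down-time of the fleet, and we leave open the case of two types without minimum down-times.
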